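# Rational Synthesis and Subgame Perfection in Iterated Electric Boolean Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an iterated electric boolean game the players pursue LTL objectives, and all of them lose if one runs out of energy. Oualhadj and Troquard left rational synthesis for these games open. We solve it for pure strategies, any number of players and unbounded energy levels. Deciding whether some equilibrium satisfies a given LTL specification is 2EXPTIME-complete for Nash equilibria, 2EXPSPACE-complete for subgame-perfect equilibria, and undecidable for strong equilibria. Subgame perfection may require infinite memory, and deciding whether finite memory suffices is also 2EXPSPACE-complete. In contrast, deciding whether a given finite memory profile is subgame perfect is Ackermann-complete when the number of players is part of the input. For this solution concept, verification is therefore provably harder than synthesis.

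## 1 Introduction

We consider agents who interact forever, each with a goal and an energy budget. We ask whether a stable collective behaviour can be constructed automatically, particularly when the threats that sustain it must be credible.

**Electric boolean games.** These games were defined in [1], and their iterated version adds action costs to iterated boolean games [2]. Oualhadj and Troquard [3] studied how to check that a given profile is a Nash equilibrium. They left non-emptiness and synthesis open, regarding synthesis as the harder task. Their payoffs give any player who can spend a drastic threat.

**Example 1.** Mira and Theo share a flat. Mira wants to run the heater infinitely often. A heated day costs her two tokens, and a cold day earns her one. Theo wants a day off from the dishes. If Mira overdraws her meter, both are evicted. She can keep Theo washing forever by threatening to leave the heater on. This is a Nash equilibrium, but once Theo has taken his day off, carrying out the threat only hurts her.

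Subgame perfection excludes such threats by requiring rationality after every history.

**Rational synthesis with resources.** On finite arenas without resources, synthesis of Nash and subgame-perfect equilibria is decidable [4, 5]. Games in which a Prover defends an equilibrium are a standard tool there, see for instance [6]. The closest results with resources concern turn-based arenas. Nash synthesis is decidable with one common resource [7] and undecidable with several [8]. When each player cares only about her own energy level, constrained existence is undecidable for both solution concepts, and subgame-perfect equilibria may need infinite memory [9].

**Finite memory.** The profiles verified in [3] are finite automata, so one would like synthesis to produce such profiles. A reduction to one-counter games does not settle this question, because the existence of a finite-state winning strategy in those games is undecidable [10].

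**Contributions.** Our main result is that subgame-perfect synthesis is 2EXPSPACE-complete, both for arbitrary profiles and for finite memory profiles (Sec. 3). For finite memory, we show that the energy level can be replaced by a bounded gauge whose size is an unknown parameter. We then search for that parameter with a two-way automaton. For the lower bound, we show that credibility lets a single budget simulate a counter game with zero tests.

We next prove that checking subgame perfection is Ackermann-complete (Sec. 4). Section 5 answers the questions of [3] on Nash equilibria and shows that synthesis of strong equilibria is undecidable. Section 6 treats resource redistribution. None of our proofs uses the complexity bounds reported in [3].

## 2 Iterated Electric Boolean Games

**Definition 2 (Electric boolean game).** A game is a tuple $\mathcal B=(N,A,\Phi,c,e)$. Each player $i$ in the finite set $N$ controls a set $A_i$ of atoms, and these sets partition $A$. Player $i$ has an LTL objective $\phi_i\in\Phi$ and an endowment $e(i)\in\mathbb N$. Costs are given by $c:A\times\{\bot,\top\}\to\mathbb Z$. Numbers are written in binary.

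An *action* of $i$ is a valuation $v$ of $A_i$, and it costs $\sum_{p\in A_i}c(p,v(p))$. A *move* consists of one action per player. *Histories* and *plays* are finite and infinite sequences of moves. A *spender* is a player who has an action of positive cost.

The energy $\mathsf E_i(h)$ is $e(i)$ minus the total cost of $i$'s actions in $h$. A history or play is *feasible* if all energies are nonnegative on all its prefixes. The payoff of $i$ on a play is 1 if the play is feasible and satisfies $\phi_i$, and 0 otherwise.

A strategy maps histories to actions, and a profile $\sigma$ has one strategy per player. We write $\langle\sigma\rangle_h$ for the play that begins with $h$ and then follows $\sigma$, and $\langle\sigma\rangle$ when $h$ is empty. An *$i$-variant from $h$* is a play that begins with $h$ and in which all players other than $i$ then follow $\sigma$.

**Definition 3 (Finite memory).** A strategy has finite memory if it is computed by a deterministic finite automaton that reads moves and whose states are labelled by actions. A profile has finite memory if all its strategies do.

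We use three known results. A VASS is a finite graph whose edges add integer vectors to counters that must remain nonnegative.

**Fact 4** (see [11]). An LTL formula of size $n$ has a Büchi automaton with $2^{O(n)}$ states. It also has a deterministic parity automaton with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities.

**Fact 5** ([12]). Consider a VASS with states $Q$, $k$ counters, and updates bounded by $D\ge1$ in absolute value. A set of states can be visited infinitely often from $(q_0,x_0)$ iff there is a run $(q_0,x_0)\to^*(q,x)\to^+(q,x')$ with $q$ in that set and $x'\ge x$. This run can be chosen of length at most $(2|Q|D)^{2^{\mathrm{poly}(k)}}$, whatever $x_0$ is.

A *counter game* is a turn-based parity game between Prover and Challenger on a finite graph, with one nonnegative counter that starts at 0. Edges change the counter by at most 1 and may test whether it is 0. In the *$L$-bounded* version, the counter stays in $[0,L]$ and edges may also test whether it is $L$.

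**Fact 6** ([13, 14]). The winner of a counter game can be computed in PSPACE. It is also decidable in PSPACE whether Prover wins the $L$-bounded version for some $L$, and the least such $L$ is at most exponential.

Both statements are obtained by viewing the counter as the head position of a two-way alternating parity word automaton. For the second, the input has a marker at position $L$. These automata have equivalent Büchi automata of exponential size, and their emptiness problem is in PSPACE.

## 3 Subgame-Perfect Equilibria in Electric Boolean Games

Player $i$ has a *rational deviation at $h$* if her payoff is 0 on $\langle\sigma\rangle_h$ and 1 on some $i$-variant from $h$.

**Definition 7 (Equilibria).** Let $\langle\sigma\rangle$ be feasible. The profile $\sigma$ is:

- a *Nash equilibrium* if no player has a rational deviation at the empty history;
- a *subgame-perfect equilibrium* (SPE) if no player has one at any history;
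- a *strong equilibrium* if no nonempty coalition can change its strategies so as to increase the payoff of each of its members.

**Definition 8 (Synthesis).** Given a game and an LTL formula $\psi$, the synthesis problem asks whether some equilibrium $\sigma$ has $\langle\sigma\rangle\models\psi$. Finite memory synthesis requires in addition that $\sigma$ has finite memory. Non-emptiness is the case $\psi=\top$.

In Example 1, no SPE keeps Theo washing forever. Mira can win after every feasible history, so in an SPE she stays solvent after his day off, and he gains by taking it.

**Theorem 9.** *SPE synthesis and finite memory SPE synthesis are both 2EXPSPACE-complete. Both are hard already for three players, one spender and $\psi=\top$. Moreover:*

1. *some games have an SPE but no finite memory SPE;*
2. *if a finite memory solution exists, then one exists with triply exponential memory, and some games require this much.*

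The upper bounds depend on the number of spenders.

### 3.1 Two spenders in EXPSPACE

**Proposition 10.** *With at least two spenders, every feasible play is the play of an SPE. For such games, Nash synthesis and SPE synthesis are in EXPSPACE, and doubly exponential memory suffices.*

*Proof.* Let $\rho$ be a feasible play. The players follow $\rho$ while the history is a prefix of it, and otherwise play their most expensive actions. Every $i$-variant other than $\rho$ is infeasible, because some spender other than $i$ pays a positive amount in all but finitely many rounds. The play $\rho$ is a variant only from its own prefixes, where it is the prescribed play. So the profile is an SPE.

Both problems therefore ask for a feasible play satisfying $\psi$. Take a Büchi automaton for $\psi$ and let each transition subtract the costs of its move from $|N|$ counters. By Fact 5, if a suitable play exists, then it can be chosen as a lasso of doubly exponential length. Such a lasso can be guessed in exponential space, and it gives the memory bound. ∎

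### 3.2 One spender in 2EXPSPACE

In Sections 3.2 and 3.3 there is at most one spender. We write $\mathsf E(h)$ for her energy, $e_0$ for her endowment, and $\Delta(a)$ for the change in her energy caused by the move $a$. All three are 0 if there is no spender. Feasibility depends only on $\mathsf E$. Let $D\ge1$ bound $|\Delta|$. A sequence of moves is *affordable with credit $x$* if $x$ plus any partial sum of $\Delta$ is nonnegative.

**Construction 1.** In each round of the game $\mathcal G$, Prover announces a set of players and proposes a move. Challenger then chooses the move actually played. A counter holds $\mathsf E$ for as long as the history is feasible. The round is labelled by the move played and by the following atoms:

- $w_i$, if $i$ was announced;
- $d_i$, if the action of $i$ differs from the proposal;
- $\mathit{broke}$, if the history including this round is infeasible.

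Put $\mathit{fol}=\mathsf G\bigwedge_j\neg d_j$ and $\mathit{fol}_{-i}=\mathsf G\bigwedge_{j\ne i}\neg d_j$. Put $\mathit{safe}=\mathsf G\neg\mathit{broke}$ and $\mathit{doomed}=\mathsf F\,\mathit{broke}$. Prover's objective is $(\mathit{fol}\to\psi\wedge\mathit{safe})\wedge\bigwedge_i\Gamma_i$, where $\Gamma_i$ is the conjunction of

$$\mathsf F(w_i\wedge\mathit{fol})\to\phi_i,\qquad \mathsf G(w_i\wedge\mathit{fol}\to\mathit{safe}),\qquad \phi_i\to\mathsf G(\neg w_i\wedge\mathit{fol}_{-i}\to\mathit{doomed}).$$

**Proposition 11.** *With at most one spender, SPE synthesis is in 2EXPSPACE.*

*Proof.* A strategy of Prover amounts to a profile $\sigma$ and a set $W(h)$ of players for each history $h$. It is winning exactly when:

- $\langle\sigma\rangle$ is feasible and satisfies $\psi$;
- every $i\in W(h)$ has payoff 1 on $\langle\sigma\rangle_h$;
- every $i\notin W(h)$ has payoff 0 on all $i$-variants from $h$.

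Such sets exist iff $\sigma$ is an SPE satisfying $\psi$.

After splitting $e_0$ and the updates into unit steps, the control graph of $\mathcal G$ has exponential size. The objective has polynomial size. Its parity automaton gives a counter game of doubly exponential size, and Fact 6 applies. ∎

### 3.3 Finite memory in 2EXPSPACE

A finite automaton eventually loses track of a large energy level, although it can retain the level modulo some number $p$. It must then behave rationally for several levels at once. The next construction makes this precise.

**Construction 2.** Fix an even number $p>\max(e_0,D)$. The *gauge* $y(h)\in[0,2p)$ starts at $e_0$. A move $a$ adds $\Delta(a)$ to it, subject to two kinds of *events*:

- an *overflow* occurs if the result is at least $2p$, and then $p$ is subtracted;
- an *underflow* occurs if the result is negative, and then $p$ is added.

Thus $\mathsf E(h)=y(h)+k(h)\,p$, where $k(h)$ is the number of overflows minus the number of underflows.

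A history is *exact* if it has no event, and *blurred* if its first event is an overflow. All other histories are infeasible. Level 0 *applies* to exact and blurred histories, and stands for the hypothesis $k(h)=0$. Level 1 applies to blurred histories only, and stands for $k(h)\ge1$.

A play *sinks* if it has finitely many overflows and infinitely many underflows. For a play extending $h$, we define:

| Level $\ell$ | $\ell$-safe after $h$ | $\ell$-doomed after $h$ |
|---|---|---|
| 0 | no underflow after $h$ | it sinks, or its first event after $h$ is an underflow |
| 1 | at most one underflow after $h$ | it sinks |

A profile $\sigma$ is *$p$-certified* if $\langle\sigma\rangle$ has no underflow and the following holds. For every history $h$, every level $\ell$ that applies to $h$, and every player $i$, at least one of these is true:

- **(W)** $\langle\sigma\rangle_h$ satisfies $\phi_i$ and is $\ell$-safe after $h$;
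- **(L)** every $i$-variant from $h$ that satisfies $\phi_i$ is $\ell$-doomed after $h$.

**Lemma 12.** *Every $p$-certified profile is an SPE.*

*Proof.* The play $\langle\sigma\rangle$ is feasible because it has no underflow. After an infeasible history all payoffs are 0, so let $h$ be feasible. Then $k(h)\ge0$, since the underflow that first makes $k$ negative also makes $\mathsf E$ negative. The level $\ell=\min(k(h),1)$ applies to $h$.

On an $\ell$-safe extension of $h$, the number $k$ stays nonnegative, so the play is feasible. On an $\ell$-doomed extension, $k$ becomes negative, so the play is infeasible. Hence (W) gives $i$ payoff 1, and (L) gives her payoff 0 on every variant. ∎

**Lemma 13.** *Every finite memory SPE is $p$-certified for some even $p>\max(e_0,D)$.*

*Proof.* Let $M$ be the product of the memories of $\sigma$ and of deterministic parity automata for the objectives. Let $m(h)$ be its state after $h$. This state determines the continuation prescribed by $\sigma$, the continuations that give $i$-variants, and which of them satisfy $\phi_i$. For $m\in M$, define:

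- $t(m)$, the least credit with which the prescribed continuation is affordable;
- $u_i(m)$, the least credit with which some $i$-variant continuation satisfying $\phi_i$ is affordable;
- $R(m)=\{\mathsf E(h): h\text{ is feasible and }m(h)=m\}$.

The first two values may be infinite. Each $R(m)$ is ultimately periodic, because the reachable stack contents of a pushdown system form a regular set [15]. Choose an even $p$ larger than $e_0$, than $(|M|+1)D$, and than all finite values $t(m)$ and $u_i(m)$, such that

$$x\in R(m)\iff x+p\in R(m)\qquad\text{for all }m\text{ and all }x\ge p.\tag{1}$$

*Claim A. If level $\ell$ applies to $h$, then $y(h)+\ell p\in R(m(h))$.*

This is clear for exact histories. For blurred histories we prove by induction that $y(h)+jp\in R(m(h))$ for all $j\ge0$. Note that $x\in R(m(h))$ and $x+\Delta(a)\ge0$ imply $x+\Delta(a)\in R(m(ha))$.

A move without an event therefore preserves the property. After an underflow, we use $y(ha)+jp=y(h)+(j+1)p+\Delta(a)$. After an overflow, including the first one, we have $y(ha)+p=y(h)+\Delta(a)\in R(m(ha))$ and $y(ha)\ge p$. Then (1) gives the property for every $j$.

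*Claim B. If $t(m(h))$ is finite, then only the first event of $\langle\sigma\rangle_h$ after $h$ can be an underflow.*

The value $t$ stays finite along the continuation, so it stays below $p$. The energy therefore never drops by $p$ between two moments after $h$. An underflow whose preceding event is an overflow requires such a drop, counted from just after that overflow. One whose preceding event is an underflow requires such a drop, counted from just before that underflow.

*Claim C. If $u_i(m(h))=\infty$, then every $i$-variant from $h$ that satisfies $\phi_i$ sinks.*

Let $H$ be the strongly connected graph formed by the transitions of $M$ that the variant takes infinitely often. Suppose $H$ has a cycle of positive weight. Inserting enough copies of it into a closed walk covering $H$ gives a closed walk of nonnegative weight. Reaching $H$ and repeating this walk gives an $i$-variant that satisfies $\phi_i$ and needs only finite credit. This is a contradiction.

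So every path in $H$ has weight at most $|M|D$. Just after an event the gauge is below $p+D$, and an overflow as the next event needs a rise of more than $p-D>|M|D$. Hence there are finitely many overflows. No credit makes the continuation affordable, so its energy is unbounded below and there are infinitely many underflows. This proves the claim.

By Claim B, the feasible play $\langle\sigma\rangle$ has no underflow. Now fix $h$, $i$, and a level $\ell$ that applies to $h$. Put $m=m(h)$ and $x=y(h)+\ell p$. By Claim A, some feasible history has state $m$ and energy $x$. Player $i$ has no rational deviation there, which leaves two cases.

*The prescribed continuation satisfies $\phi_i$, and $t(m)\le x$.* By Claim B it is 1-safe. If $\ell=0$, then $t(m)\le y(h)$ also excludes an underflow as its first event, so it is 0-safe. Thus (W) holds.

*We have $u_i(m)>x$.* If $\ell=1$, then $x\ge p$, so $u_i(m)=\infty$ and Claim C gives (L). Let $\ell=0$, and take an $i$-variant from $h$ that satisfies $\phi_i$. Its continuation is not affordable with credit $y(h)$, so it contains an event. If the first event is an underflow, the variant is 0-doomed. Otherwise the first event is an overflow, ending a history $h'$. The moves from $h$ to $h'$ are affordable with credit $x$ and leave at least $2p$. Since $u_i(m)>x$, we get $u_i(m(h'))>2p$. This value is then infinite, and the variant sinks by Claim C. Thus (L) holds. ∎

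**Proposition 14.** *With at most one spender, finite memory SPE synthesis is in 2EXPSPACE. Its positive instances have solutions with triply exponential memory.*

*Proof.* We modify Construction 1 to obtain a game $\mathcal G_p$. It maintains the gauge instead of the counter, and records whether the history is exact, blurred or neither. Each round is also labelled by its event and by the levels that apply to the preceding history. Prover announces one set per level.

The objective contains $\mathit{fol}\to(\psi\wedge\text{0-safe})$ and one copy of $\Gamma_i$ for each level $\ell$. In that copy:

- $w_i$ becomes "$\ell$ applies and $i$ is announced at level $\ell$";
- $\neg w_i$ becomes "$\ell$ applies and $i$ is not announced at level $\ell$";
- $\mathit{safe}$ and $\mathit{doomed}$ become their level $\ell$ versions.

This LTL formula has polynomial size and does not depend on $p$. As before, Prover wins iff some $p$-certified profile satisfies $\psi$.

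The product of $\mathcal G_p$ with a parity automaton is a finite parity game. If Prover wins, she wins positionally, and her proposals form a profile with at most $p\cdot2^{2^{\mathrm{poly}}}$ memory states. By Lemmas 12 and 13, a finite memory solution exists iff Prover wins $\mathcal G_p$ for some even $p>\max(e_0,D)$.

To search for $p$, write $p=2L$. Keep $\lfloor y/L\rfloor\in\{0,1,2,3\}$ in the control state. Keep the distance from $y$ to the nearest multiple of $p$ in a counter, which ranges over $[0,L]$. A unit change of $y$ is a unit change of this counter, and adding or subtracting $p$ leaves it unchanged. Tests against 0 and $L$ suffice to update the control state and detect events. An initial walk checks that $2L>\max(e_0,D)$.

The games $\mathcal G_p$ are thus the $L$-bounded versions of a single counter game of doubly exponential size. Fact 6 gives the space bound and a triply exponential bound on $p$. ∎

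Sections 3.2 and 3.3 never use that $\Delta$ depends on just one player's action. They apply equally to one common resource that all the players consume and replenish.

### 3.4 Hardness for 2EXPSPACE

A *tally game* is played by Eve and an opponent, who simultaneously set their own atoms in each round. Every action of Eve includes one operation, $\mathit{inc}$, $\mathit{dec}$, $\mathit{nop}$ or $\mathit{test}$, on a counter that starts at 0. A play is *sound* if the counter is never negative and is 0 at every $\mathit{test}$. A strategy of Eve *wins* if all plays consistent with it are sound and satisfy a given LTL formula $\theta$.

Vester [16] proved that one-counter games with LTL objectives are 2EXPSPACE-hard. We also need control over memory, so we give a proof. It combines the countdown technique of [17] with the classical encoding of long binary numbers by addressed digits.

**Lemma 15.** *For every language in 2EXPSPACE there is a polynomial time map from words to tally games with the following property. If the word is in the language, Eve has a finite memory winning strategy. Otherwise she has no winning strategy.*

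*Proof.* Take a deterministic machine and an input of length $k\ge1$. Choose $n$ polynomial in $k$ so that the machine uses only the cells $1,\dots,K$, where $K=2^{2^n}$. Write each configuration on the cells $0,\dots,K+k$, attaching the state to the scanned symbol. Concatenate the configurations into $s_0s_1s_2\cdots$, repeating the halting one forever.

The symbols $s_0,\dots,s_k$ are given by the input, and $s_j$ is blank for $k<j\le K+k+1$. For larger $j$, a fixed function $\delta$ gives

$$s_j=\delta(s_{j-K-k},\,s_{j-K-k-1},\,s_{j-K-k-2}).$$

Eve first increments the counter finitely often and then *claims* an accepting symbol. Claiming $s$ with counter value $j$ is meant to assert $s_j=s$. A *listing* writes the numbers $0,1,2,\dots$ in binary, with one decrement per number. She must justify each claim $s$ in one of three ways.

- (a) She picks $j\le k$ with $s_j=s$, decrements $j$ times, tests, and finishes.
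- (b) If $s$ is blank, she decrements $k+1$ times, lists at most $K$ numbers, tests, and finishes.
- (c) She names $z_0,z_1,z_2$ with $\delta(z_0,z_1,z_2)=s$, and the opponent picks $r\in\{0,1,2\}$. She decrements $k+r$ times, lists exactly $K$ numbers, and claims $z_r$.

She must eventually finish, and she plays $\mathit{nop}$ wherever no other operation is prescribed.

A number occupies $2^n$ rounds, each showing an $n$-bit address, a digit and a carry. Eve also displays the current phase of the protocol. A formula of polynomial size enforces the order of the phases and these rules:

- addresses run from 0 to $2^n-1$ within each number;
- the carry is 1 at address 0, and the next carry is the conjunction of the current digit and carry;
- a nonempty listing starts with the number 0;
- a listing ends no later than its first all-ones number, and exactly there in case (c).

It remains to ensure that consecutive numbers are successors. The opponent has an atom $\mathit{mark}$. If he raises it exactly once, $\theta$ also requires

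$$\mathsf G\Big(\nu\wedge\bigwedge_{b=1}^n\big(a_b\leftrightarrow\mathsf F(\mathit{mark}\wedge a_b)\big)\to\big((\mathit{digit}\oplus\mathit{carry})\leftrightarrow\mathsf F(\mathit{mark}\wedge\mathit{digit})\big)\Big).$$

Here the $a_b$ are the address bits. The formula $\nu$ says that the current round belongs to a number, and that the mark lies in the next number of the same listing. If Eve's strategy writes a wrong digit on a play without marks, the opponent can mark that very round and violate $\theta$. So a winning strategy lists correctly on all plays without marks.

If the machine accepts, Eve moves to the index of an accepting symbol and plays truthfully. She finishes within a bounded number of rounds, so finite memory suffices.

Suppose the machine rejects. Her first claim is then false. A false claim makes (a) and (b) unsound. In case (c), if the counter is below $K+k+2$, the choice $r=2$ makes it negative. Otherwise some $z_r$ is wrong, and the opponent forces a false claim at a smaller counter value. Hence no strategy wins. ∎

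We now turn a tally game into an electric boolean game. The spender can profit from a false zero test. Eve has a way out, and she would rather take it than bankrupt him.

**Construction 3.** There are three players.

- Eve controls her tally atoms, an atom $\mathit{quit}$, and a coin.
- Carol controls a coin.
- Adam controls the opponent's tally atoms and the atoms $\mathit{clk}$, $\mathit{up}$ and $\mathit{down}$.

Raising $\mathit{up}$ costs $-1$, raising $\mathit{down}$ costs 1, and all other costs are 0. Adam's endowment is 1 and the others are 0. He *gains* if he raises $\mathit{up}$ but not $\mathit{down}$, *pays* if he does the reverse, and *idles* if he raises neither. His clock is correct if $\mathit{clk}$ is true exactly in odd rounds.

Round 0 is the opening. It is a *foul* unless Adam idles with a correct clock. Otherwise it is a *mismatch* if the coins differ, and *regular* if they agree.

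Later rounds are grouped into steps of two. The tally atoms and $\mathit{quit}$ are read only in the first round of a step. A step is classified by the first case that applies:

1. *quit*, if Eve raises $\mathit{quit}$;
2. *objection*, if the clock is correct, the operation is $\mathit{test}$, and Adam pays twice;
3. *regular*, if the clock is correct and Adam gains twice on $\mathit{inc}$, pays twice on $\mathit{dec}$, or idles twice on $\mathit{nop}$ or $\mathit{test}$;
4. *foul* otherwise.

The *verdict* of a play is the class of the first part, opening or step, that is not regular. If all parts are regular, the verdict is *good* when the tally moves satisfy $\theta$, and *bad* otherwise. The objectives are:

| Player | Accepted verdicts |
|---|---|
| Adam | mismatch, quit, objection, bad |
| Eve | quit, objection, good, bad |
| Carol | mismatch, good |

Since $\mathit{clk}$ delimits the regular steps, these are LTL formulas of polynomial size.

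**Lemma 16.** *The game of Construction 3 has an SPE iff Eve wins the tally game. It has a finite memory SPE iff she wins with finite memory.*

*Proof.* Call a history *open* if it is feasible and consists of a regular opening followed by regular steps. At an open history with tally counter $v$, Adam's energy is $2v+1$, so it is at least 1.

*From an SPE to a winning strategy.* Let $\sigma$ be an SPE. We make two observations.

(i) After a feasible history that fixes the verdict as mismatch, quit or objection, Adam can win by idling. So the play prescribed from there is feasible.

(ii) Eve has payoff 1 at every open history. Indeed she can quit, Adam cannot go bankrupt in that one round, and (i) applies.

We first find an open history $h_0$ of length 1 at which Adam has payoff 0. Suppose the prescribed coins differ. Adam can then win, so he does not foul in the opening. Eve loses, but she reaches an open history by flipping her coin, which is a rational deviation by (ii). So the coins agree.

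If Adam's prescribed opening is a foul, his payoff is 0. It is then also 0 at the history $h_0$ obtained by correcting his action. If the prescribed opening is regular, call it $h_0$. By (i), Carol would win by flipping her coin. The verdict of $\langle\sigma\rangle$ is therefore good, and Adam loses.

Define a tally strategy $f$ by simulation from $h_0$. Eve and Carol follow $\sigma$. Adam plays the opponent's moves, acts as a regular step requires, and sets his unread atoms to false. Consider an open history reached in this simulation, with counter $v$.

- Eve does not quit, since Adam would then win by idling.
- If she tests, then $v=0$, since otherwise Adam would win by objecting and then idling.
- If she decrements, then $v\ge1$. Otherwise the step prescribed by $\sigma$ would be a foul or infeasible, contrary to (ii).

So the next step is sound and ends in an open history. The whole simulation is a feasible Adam-variant from $h_0$, and its verdict must be good. Thus $f$ wins. It needs only the product of Eve's and Carol's memories.

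*From a winning strategy to an SPE.* Let $f$ win. Call an open history *faithful* if Eve's tally moves have followed $f$. The profile is as follows.

- The opening is regular, and Adam always sets the clock correctly.
- At a faithful history, Eve follows $f$ and Adam begins the corresponding regular step.
- At any other open history, Eve quits and Adam idles.
- One round after an open history, Adam idles if Eve has just quit. Otherwise he repeats his last values of $\mathit{up}$ and $\mathit{down}$.
- Elsewhere Adam idles. All unspecified atoms are false.

Behaviour at infeasible histories is irrelevant, so the strategies need not monitor feasibility. They have finite memory if $f$ has.

Carol wins at the empty history and has no influence afterwards. We check Adam and Eve at each feasible history.

If the verdict is already fixed, then either it is a foul and nobody can win, or Adam idles and the play is feasible. No payoff can be improved in either case.

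At the empty history and at faithful histories, the prescribed play is feasible and good, so Eve wins. No Adam-variant wins. As long as the steps are regular, Eve does not quit, and she tests only at energy 1, where objecting is infeasible. If all steps are regular, the verdict is good.

At the other open histories, both players win.

In the middle of a step whose verdict is not yet fixed, Eve's action is ignored. Any change in Adam's action is either a foul or is ignored. A rational deviation here would thus give one at the next prescribed history, and we have excluded that. ∎

### 3.5 Proof of Theorem 9

The upper bounds on space and memory are Propositions 10, 11 and 14. Both hardness results follow from Lemmas 15 and 16.

For item 1, take the tally game in which Eve must increment until the opponent says stop, if he ever does, and must then decrement some number of times and test. She wins by counting. A finite memory strategy is in the same state after two different numbers of increments, so it is unsound on one of the two resulting plays. Lemma 16 gives the required game.

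For the lower bound in item 2, apply Lemma 15 to a machine that accepts only after triply exponentially many steps. Against a constant opponent, a winning strategy increments at least that many times and then stops. It therefore needs that many memory states. By the proof of Lemma 16, so does the product of Eve's and Carol's memories in any SPE. ∎

## 4 Checking Subgame Perfection

*SPE membership* asks whether a given finite memory profile is an SPE of a given game. We use the fact that VASS reachability is Ackermann-complete [18, 19, 20]. This complexity class is closed under complement and under primitive recursive reductions, which are the reductions meant here.

**Theorem 17.** *SPE membership is Ackermann-complete. It is hard even when all objectives are $\top$, all endowments are 0, and the profile is known to be a Nash equilibrium.*

*Proof. Upper bound.* Let $M$ be the product of the memories and of parity automata for the objectives. Make it a VASS with one counter per player, in which each move subtracts its costs. The runs from $(m_0,e)$ are the feasible histories. Call $(m,x)$ *unstable* if some player has a rational deviation at feasible histories with state $m$ and energy vector $x$.

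From $m$, the profile follows a lasso. Player $i$ loses on it for every $x$ if it violates $\phi_i$ or if its cycle decreases some counter. Otherwise she loses exactly when $x(j)<t_j$ for some $j$, where the thresholds $t_j$ are read off the lasso.

Now keep only the edges on which the other players follow $\sigma$. Turn the parity condition of $i$ into a Büchi condition by guessing the dominating priority. By Fact 5, the vectors $x$ with which $i$ has a winning variant from $m$ form the upward closure of a finite set. We compute that set by enumerating paths of elementary length.

Hence, in elementary time and independently of $e$, we can write the unstable vectors at $m$ as a finite union of sets of the forms

$$\{x:x\ge u\}\qquad\text{and}\qquad\{x:x\ge u,\ x(j)=u(j)\}.$$

For each such set, add a branch from $m$ to a new state $\mathit{end}$. The branch subtracts $u$ and then decrements the counters freely, except counter $j$ in the second form. Then

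$$\sigma\text{ is an SPE}\iff\langle\sigma\rangle\text{ is feasible and }(m_0,e)\not\to^*(\mathit{end},0).\tag{2}$$

*Lower bound.* Take a VASS with counters $1,\dots,k$, and ask whether $(q_0,0)\to^*(q_f,0)$. We may assume that $q_0\ne q_f$ and that each transition changes at most one counter, by one unit.

The players are $0,\dots,k$, all with objective $\top$ and endowment 0. Each has atoms $\mathit{up}$ and $\mathit{down}$, priced as in Construction 3. Player 0 also has one cost-free atom per transition. A move *encodes* a transition if player 0 names exactly that transition, each player $j\ge1$ applies its effect on counter $j$, and player 0 applies its total effect.

All strategies use the same memory, consisting of the VASS states and a sink, and starting in $q_0$. From $q$, a move encoding a transition $q\to q'$ leads to $q'$. Any other move leads to the sink. All players set all their atoms to false, except that player 0 pays in memory state $q_f$.

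The prescribed moves encode no transition, so they lead to the sink, where everyone idles. In particular, everyone wins on $\langle\sigma\rangle$, and $\sigma$ is a Nash equilibrium. After a feasible history everyone wins, unless the memory is $q_f$ and $\mathsf E_0=0$. In that case player 0 goes bankrupt, and idling is a rational deviation.

The feasible histories that avoid the sink are the runs of the VASS. Along them, $\mathsf E_0$ is the sum of the counters. So $\sigma$ is an SPE iff $(q_f,0)$ is unreachable. ∎

## 5 Nash and Strong Equilibria

We return to the questions left open in [3]. Non-emptiness becomes trivial as soon as somebody can spend.

**Proposition 18.** *A game with a spender has a Nash equilibrium iff every player has an action of cost at most 0. In that case it also has a strong equilibrium.*

*Proof.* The condition says that a feasible play exists, so it is necessary. Conversely, fix a spender $s$ and a feasible play $\rho$, chosen to satisfy $\phi_s$ if any feasible play does. Everyone follows $\rho$, and after any departure from it $s$ spends forever. Player $s$ cannot improve her payoff, so she belongs to no profitable coalition. Any other coalition that changes the play makes it infeasible. ∎

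With a specification, the problem is no longer trivial. The proof uses the familiar description of equilibrium plays by punishment thresholds, as in [7].

**Theorem 19.** *Nash synthesis is 2EXPTIME-complete, and finite memory profiles always suffice.*

*Proof.* With all costs 0, non-emptiness is already 2EXPTIME-hard [2]. For the upper bound, Proposition 10 lets us assume at most one spender. We use the notation of Section 3.2.

Let $q(h)$ be the state of the product of the objectives' parity automata after $h$. For each $i$, consider the energy parity game in which the others choose their actions and $i$ then responds. She wants to satisfy $\phi_i$ and keep $\mathsf E$ nonnegative. Let $\mathit{cr}_i(q)\in\mathbb N\cup\{\infty\}$ be the least credit with which she wins from $q$.

For such a game with $V$ vertices and $d$ priorities, [21] shows the following:

- finite values of $\mathit{cr}_i$ are at most $VD$;
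- the vertices with a finite value are computable in time $V^{O(d)}D$;
- from the other vertices, a positional strategy defeats every credit.

We may therefore stop the game when the energy exceeds $VD$, since the winner is then known. Solving the resulting finite parity game gives $\mathit{cr}_i$ in doubly exponential time. For each $q$, it also gives a finite memory strategy of the others that defeats all credits below $\mathit{cr}_i(q)$.

A feasible play $\rho$ is the play of a Nash equilibrium iff

$$\mathsf E(h)+\Delta(a')<\mathit{cr}_i(q(ha'))\tag{3}$$

whenever $\rho\not\models\phi_i$, the history $ha$ is a prefix of $\rho$, and $a'\ne a$ differs from $a$ only in the action of $i$. If (3) fails, $i$ plays $a'$ and then her winning strategy, anticipating the pure strategies of the others. If (3) holds, the players follow $\rho$ and punish the first unilateral deviator. This profile has finite memory when $\rho$ is ultimately periodic.

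For each $W\subseteq N$, run a Büchi automaton for $\psi\wedge\bigwedge_{i\in W}\phi_i$, and check feasibility and (3) for all $i\notin W$. These checks compare $\mathsf E$ with at most doubly exponential constants. Keep $\mathsf E$ in the control state up to that bound, and keep the excess on a stack. This gives a Büchi pushdown automaton of doubly exponential size. Its emptiness is decidable in time polynomial in that size, and if its language is nonempty it contains an ultimately periodic word [15]. ∎

Coalitions remove the threat behind Proposition 10, because all the spenders can deviate together.

**Theorem 20.** *Synthesis of strong equilibria is undecidable, already for three players of whom two are spenders.*

*Proof.* Take a two-counter machine. In each round, player 0 names a transition using cost-free atoms. Players 1 and 2 have atoms $\mathit{up}$ and $\mathit{down}$, and endowment 0.

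A round is *regular* if the named transition continues the path from the initial state and each player $j\in\{1,2\}$ applies its effect on counter $j$. It is an *objection* if the transition tests some counter $j$ for zero and player $j$ pays. Let $\phi_0=\top$. Let $\phi_1$ and $\phi_2$ both say that there is a non-regular round and that the first one is an objection. Let $\psi$ say that all rounds are regular.

Suppose a strong equilibrium satisfies $\psi$. Its play is feasible, so no counter becomes negative. If a positive counter were tested for zero, players 1 and 2 would both gain by objecting and then idling. So the play is an infinite run of the machine.

Conversely, given an infinite run, let player 0 name its transitions whatever happens, and let the others apply them. Player 0 wins, so she joins no coalition. An objection in the first non-regular round makes an energy negative. The profile is therefore a strong equilibrium satisfying $\psi$. Existence of an infinite run is undecidable. ∎

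## 6 Resource Redistributions

A *redistribution* is an endowment function with the same total as $e$. Following [1, 3], *rational construction* asks whether some redistribution makes a given finite memory profile an equilibrium. *Rational elimination* asks whether some redistribution makes it fail to be one.

**Theorem 21.** *For SPE, rational construction and rational elimination are Ackermann-complete. It is also decidable whether some endowment function, of arbitrary total, makes a given finite memory profile an SPE.*

*Proof.* There are exponentially many redistributions, and each can be tested by Theorem 17. The hard instances of that theorem have total endowment 0, and hence a single redistribution. This gives both lower bounds.

For the last statement, recall that the VASS in (2) does not depend on the endowments. The endowments that make $\langle\sigma\rangle$ feasible form a computable set $T$, which is empty or of the form $\{x:x\ge t\}$. Reverse all edges of the VASS. By (2), no endowment works iff $\{m_0\}\times T$ is contained in the set of configurations reachable from $(\mathit{end},0)$. Inclusion of a semilinear set in a VASS reachability set is decidable [22]. ∎

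An authority that may choose the profile as well faces an easier problem. Applying Theorem 9 to each redistribution decides in 2EXPSPACE whether one of them admits a finite memory SPE satisfying $\psi$.

## 7 Conclusion

We have determined the complexity of pure-strategy synthesis in iterated electric boolean games for Nash and subgame-perfect equilibria, with and without finite memory. For strong equilibria the problem is undecidable.

For subgame perfection, synthesis is elementary while verification is not primitive recursive. The reason is that a synthesis algorithm may choose simple punishments when there are several spenders, whereas a verifier must examine every energy vector that the given profile can encounter.

Two questions remain. One is the exact complexity of SPE membership for each fixed number of spenders. The other is the complexity of non-cooperative synthesis, in which a controller must enforce its specification against all subgame-perfect responses.
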